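# A Kraft Inequality for Proximal Point Algorithms with Countable Families of Inverse Strongly Accretive Operators in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic algorithms which search for a common zero of a countable family of inverse strongly accretive operators on an infinite-dimensional Hilbert space, evaluating one resolvent at a time with unrestricted parameters. We prove that guaranteeing normalized residuals $0<\varepsilon_1\le\dots\le\varepsilon_m\le 1/21$ for $m\ge2$ of the operators costs between $1/96$ and $54$ times $\sum_{i\ge2}1/\varepsilon_i$ evaluations. The lower bound allows an adaptive choice of operators and uses only affine ones. The upper bound comes from a strongly convergent algorithm: for any positive weights $\alpha_i$ with sum at most one, its $i$th normalized residual after $n$ evaluations is at most $16/(\alpha_i n)$. As a consequence, we find the optimal order of the mean square residual for every nonincreasing summable sequence of positive weights.

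**Keywords:** proximal point algorithm; common zero; inverse strongly accretive operator; lower complexity bound.

**AMS Subject Classification:** 47H05; 47J25; 65Y20.

## 1 Introduction

Convex feasibility problems and systems of monotone equations both ask for a common zero of several operators. The basic tool is the resolvent $J_r^A=(I+rA)^{-1}$. For one operator on a Hilbert space, Martinet [11] and Rockafellar [16] studied the *proximal point algorithm*
$$x_{n+1}=J_{r_n}^Ax_n .$$

In 2000, Moudafi [12] obtained strong convergence to a fixed point of a nonexpansive mapping by averaging it with a contraction $f$. Eslamian [4] applied this viscosity method to finitely many resolvents.

In 2016, Promluang, Sitthithakerngkiet and Kumam [15] treated countably many $\beta_i$-inverse strongly accretive operators $A_i$ and nonexpansive mappings $S_n$ by the scheme
$$x_{n+1}=\alpha_{n,0}f(x_n)+\sum_{i=1}^\infty\alpha_{n,i}S_nJ_{r_n}^{A_i}x_n+e_n,\tag{1.1}$$
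with bounded $r_n$. Their strong convergence theorem concerns a class of Banach spaces which includes Hilbert spaces. It gives no rate, and each step involves infinitely many resolvents. An implementation has to divide a finite budget among infinitely many operators, so it must treat them with different accuracies. This raises the question of which lists of accuracies are possible.

The closest complexity results involve a single accuracy. For one operator and a fixed resolvent, the optimal residual has order $1/n$ [9, 14]. Woodworth and Srebro [18] proved that deterministic minimization of an average of $m$ smooth convex functions, to error $\varepsilon^2$, needs on the order of $m/\varepsilon$ gradient or proximal evaluations. See [19] for finite sums of monotone operators. Sliding methods [6, 8] evaluate a fixed number of summands at different frequencies, but they control only the error of the sum. Projection methods of Haugazeau type [1, 5] handle countable families, with convergence theorems that give no rate.

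In this paper, motivated by [15, 18], we answer the question for deterministic algorithms in infinite-dimensional Hilbert spaces, with unrestricted resolvent parameters. Up to absolute constants, and with one operator exempt, small accuracies $\varepsilon_i$ can be guaranteed by $n$ evaluations exactly when
$$\sum_i\frac1{\varepsilon_i}\lesssim n .$$
We call this a *Kraft inequality*, by analogy with the condition on the word lengths of a prefix code. Its necessity limits every deterministic implementation or replacement of (1.1). Its sufficiency is proved for the common zero problem, that is, for $S_n=I$ and exact evaluations. Finally, examples show that (1.1) does not attain this rate and that bounded parameters do not suffice for general operators.

## 2 Preliminaries

Let $H$ be an infinite-dimensional real Hilbert space, and let $P_C$ denote the metric projection onto a nonempty closed convex set $C$. We use the following definitions.

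1. An operator $A:H\to H$ is *$\beta$-inverse strongly accretive*, where $\beta>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2,\quad\forall x,y\in H .$$

2. Fix $x_0\in H$, $R>0$ and numbers $\beta_i>0$. A family $\{A_i\}_{i\ge1}$ is *admissible* if each $A_i$ is $\beta_i$-inverse strongly accretive and $F=\bigcap_iA_i^{-1}(0)$ contains a point within distance $R$ of $x_0$.

3. The *$i$th residual* is $\rho_i(x)=\beta_i\|A_ix\|$, and $\rho_i(x)/R$ is the *normalized residual*. The function $\rho_i$ is $1$-Lipschitz and vanishes on $F$.

4. For $n\ge1$, an *$n$-algorithm* makes at most $n$ evaluations and then returns a point $x\in H$. In each evaluation it selects $i$, $r>0$ and $y\in H$, and receives $J_r^{A_i}y$. The selections and the output are arbitrary deterministic functions of the earlier answers.

An algorithm *guarantees* an estimate if the estimate holds for every admissible family.

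**Lemma 1.** [2] *Let $A$ be $\beta$-inverse strongly accretive and let $r>0$.*

(i) *$A$ is maximal monotone and $A^{-1}(0)$ is closed and convex. If $v_n\rightharpoonup v$ and $Av_n\to0$, then $Av=0$.*

(ii) *If $q=J_r^Ay$ and $Ap=0$, then $Aq=(y-q)/r$ and $\langle y-q,p-q\rangle\le0$. Hence $\|y-q\|^2+\|q-p\|^2\le\|y-p\|^2$.*

(iii) *If $B$ is maximal monotone, then $B_\beta=\beta^{-1}(I-J^B_\beta)$ is $\beta$-inverse strongly accretive, has the same zeros as $B$, and satisfies*
$$J_r^{B_\beta}=\frac{\beta I+rJ^B_{\beta+r}}{\beta+r}.$$
*In particular, $\beta^{-1}(I-P_C)$ is $\beta$-inverse strongly accretive, with resolvent $(\beta I+rP_C)/(\beta+r)$.*

**Lemma 2.** *Let $A$ be $\beta$-inverse strongly accretive and let $\bar q$ be the mean of $q_1,\dots,q_L$. If $\|Aq_k\|\le\delta$ and $\|q_k-p\|\le D$ for some $p$ and all $k$, then*
$$\|A\bar q\|\le\delta+\sqrt{\delta D/\beta}.$$

*Proof.* Since $\sum_k(\bar q-q_k)=0$, we have
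$$\frac\beta L\sum_k\|A\bar q-Aq_k\|^2\le\frac1L\sum_k\langle Aq_k,q_k-\bar q\rangle\le\delta\Big(\frac1L\sum_k\|q_k-\bar q\|^2\Big)^{1/2}\le\delta D .$$
The last inequality holds because the mean minimizes the sum of squared distances. Thus $\|A\bar q-Aq_k\|^2\le\delta D/\beta$ for some $k$. $\square$

The next lemma is a form of the classical one-sided maximal inequality of Hardy, Littlewood and F. Riesz.

**Lemma 3.** *Let $\mu_1,\dots,\mu_n\ge0$ have sum at most $1$, and put $\mu_t=0$ for all other integers $t$. Define*
$$m_t^\pm=\max_{k\ge1}\frac{\mu_{t\pm1}+\dots+\mu_{t\pm k}}k .$$
*Then $\sum_{t=1}^n\sqrt{m_t^\pm}\le2\sqrt n$ for each sign.*

*Proof.* By symmetry we consider the plus sign. Let $\lambda>0$. Take the least $t\in\{1,\dots,n\}$ with $m_t^+\ge\lambda$, choose $k$ attaining the maximum, and cover $\{t,\dots,t+k-1\}$. Repeat with the least such $t$ not yet covered.

The corresponding sets $\{t+1,\dots,t+k\}$ are disjoint, and each has mass at least $\lambda k$. So at most $1/\lambda$ indices satisfy $m_t^+\ge\lambda$. The $j$th largest of the $m_t^+$ is therefore at most $1/j$, and $\sum_{j\le n}j^{-1/2}\le2\sqrt n$. $\square$

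We now describe the sets used in the lower bound. Put
$$s_0=0,\qquad s_t=\frac13+\frac t{3n}\quad(1\le t\le n),\qquad s_{n+1}=1,$$
and $I_t=[s_t,s_{t+1})$ for $0\le t\le n$. Both $I_0$ and $I_n$ have length at least $1/3$. Let $V\subset L^2(0,1)$ consist of the functions $\chi$ which take a constant value $\chi_t$ on each $I_t$.

For $K\subset\{1,\dots,n\}$, the points $s_t$ with $t\in K$ cut $[0,1)$ into intervals, which we call *$K$-blocks*. Let $E_K$ be the orthogonal projection in $V$ which averages over each $K$-block. Define the affine subspace
$$C_K=\{h\in V:\ E_Kh=h,\ h_0=1\}.$$

**Lemma 4.** *Let $K_1,K_2,\dots$ be pairwise disjoint, possibly empty, subsets of $\{1,\dots,n\}$. Let $\chi\in V$ satisfy $\chi_n=0$, and let $d_i\ge\operatorname{dist}(\chi,C_{K_i})$. Then there is an index $i_0$ such that $d_i>0$ for $i\ne i_0$ and*
$$\sum_{i\ne i_0,\ d_i\le1/21}\frac1{d_i}\le96\,n .$$

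*Proof.* **Step 1.** We reduce to a monotone function. Let $M$ be the closed convex set of nonincreasing members of $V$ with values in $[0,1]$. Take $h\in C_K$ and put $g=P_Mh$.

Then $E_Kg\in M$ and $\|h-E_Kg\|=\|E_K(h-g)\|\le\|h-g\|$. Uniqueness of the nearest point gives $E_Kg=g$. Replacing $g_0$ by $1$ also gives a member of $M$ no farther from $h$, so $g_0=1$. Thus $P_M(C_K)\subset C_K$.

In the same way, $P_M\chi$ vanishes on $I_n$. Since $P_M$ is nonexpansive, replacing $\chi$ by $P_M\chi$ increases none of the distances. So we assume $\chi\in M$.

Put $\mu_t=\chi_{t-1}-\chi_t\ge0$. Then $\sum_t\mu_t=\chi_0\le1$. With $m_t^\pm$ as in Lemma 3, set $L_t^\pm=3n\,m_t^\pm$. The points $s_1,\dots,s_n$ have spacing $1/(3n)$, so
$$\begin{aligned}\chi_t-\chi(s)&\le L_t^+(s-s_t)&&(s\ge s_t),\\ \chi(s)-\chi_{t-1}&\le L_t^-(s_t-s)&&(s<s_t).\end{aligned}\tag{2.1}$$
Lemma 3 gives
$$\sum_{t=1}^n\Big(\sqrt{L_t^+}+\sqrt{L_t^-}\Big)\le4\sqrt3\,n.\tag{2.2}$$

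At most one $i$ satisfies $\sum_{t\in K_i}\mu_t>1/2$. Call it $i_0$, and take $i_0=1$ if there is none. Fix $i\ne i_0$ with $d=d_i\le1/21$, and write $K=K_i$.

**Step 2.** We show that $\chi$ decreases by a definite amount inside the $K$-blocks. Put $\eta=\chi-E_K\chi$. Then $\|\eta\|\le d$, and on each $K$-block $\eta$ is nonincreasing with mean zero. For $t\in K$, the numbers $b_t^+=\eta_t$ and $b_t^-=-\eta_{t-1}$ are therefore nonnegative.

Adding the decreases of $\chi$ between the blocks and within them, we obtain
$$\chi_0=\sum_{t\in K}\mu_t+\eta_0-\eta_n+\sum_{t\in K}(b_t^++b_t^-).$$
Since $I_0$ and $I_n$ have length at least $1/3$, each of $1-\chi_0$, $\eta_0$ and $-\eta_n$ is at most $\sqrt3\,d$. Hence
$$\sum_{t\in K}(b_t^++b_t^-)\ge\frac12-\frac{3\sqrt3}{21}\ge\frac14.\tag{2.3}$$

**Step 3.** We compare this decrease with $\|\eta\|$. Suppose that $b_t^+>0$. On the block starting at $s_t$, (2.1) gives
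$$\eta(s)\ge b_t^+-L_t^+(s-s_t).$$
Since $\eta$ is negative somewhere on that block, $L_t^+>0$ and the block contains $[s_t,s_t+b_t^+/L_t^+]$. So the integral of $\max(\eta,0)^2$ over the block is at least $(b_t^+)^3/(3L_t^+)$.

Similarly, if $b_t^->0$, the integral of $\min(\eta,0)^2$ over the block ending at $s_t$ is at least $(b_t^-)^3/(3L_t^-)$. Summing over $t\in K$ and both signs, and omitting terms with $b_t^\pm=0$, we get
$$\sum\frac{(b_t^\pm)^3}{L_t^\pm}\le3d^2 .$$
By (2.3) and Hölder's inequality,
$$\frac14\le(3d^2)^{1/3}\Big(\sum_{t\in K}\Big(\sqrt{L_t^+}+\sqrt{L_t^-}\Big)\Big)^{2/3}.$$
Consequently $d_i>0$ and
$$\frac1{d_i}\le8\sqrt3\sum_{t\in K_i}\Big(\sqrt{L_t^+}+\sqrt{L_t^-}\Big).$$
The sets $K_i$ are disjoint, so summation over $i$ and (2.2) finish the proof. $\square$

## 3 Main Results

We begin with the lower bound. Choosing hidden directions orthogonal to earlier queries is the resisting oracle method of Nemirovsky and Yudin [13]. Omitting a link of a chain from the component being evaluated is an idea of Woodworth and Srebro [18]. They group evaluations into rounds involving half of the components. Here every evaluation has its own link, and Lemma 4 treats all frequencies together.

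**Theorem 1.** *For every $n$-algorithm there are closed affine subspaces $C_i\subset H$, with a common point at distance $R$ from $x_0$, and an index $i_0$ with the following property. For the admissible family $A_i=\beta_i^{-1}(I-P_{C_i})$, the output $x$ satisfies $\rho_i(x)>0$ for $i\ne i_0$, and*
$$\sum_{i\ne i_0,\ \rho_i(x)\le R/21}\frac R{\rho_i(x)}\le96\,n.\tag{3.1}$$

*Proof.* By translation and scaling, let $x_0=0$ and $R=1$. We may assume that exactly $n$ evaluations are made. By Lemma 1(iii), it suffices to answer the $t$th request $(i_t,r_t,y_t)$ by specifying $P_{C_{i_t}}y_t$. Denote the output by $y_{n+1}$.

**Step 1.** We construct the answers. When $y_t$ is announced, $1\le t\le n+1$, choose a unit vector $u_{t-1}$ orthogonal to $u_0,\dots,u_{t-2}$ and to $y_1,\dots,y_t$. These vectors define, one interval at a time, a linear isometry
$$U:V\to H,\qquad U\chi=\sum_{j=0}^n|I_j|^{1/2}\chi_ju_j .$$

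For $t\le n$, the values of $U^*y_t$ on $[0,s_t)$ are known at this stage. Cut $[0,s_t)$ at the points $s_j$ with $j<t$ and $i_j=i_t$. Let $h^{(t)}\in V$ be equal to

- $1$ on the first piece,
- the mean of $U^*y_t$ on each later piece,
- $0$ on $[s_t,1)$.

Answer with $Uh^{(t)}$, which involves only $u_0,\dots,u_{t-1}$.

**Step 2.** We show that these answers come from one family. Put $K_i=\{t:i_t=i\}$ and $C_i=U(C_{K_i})$. Every $C_i$ contains the unit vector $U\mathbf 1$.

For any $y$, the point $P_{C_i}y$ is obtained by forming $E_{K_i}U^*y$, resetting its value on the first $K_i$-block to $1$, and applying $U$. Take $y=y_t$ and $i=i_t$. Then $s_t$ is the right endpoint of a $K_i$-block. Moreover $U^*y_t$ vanishes on $[s_t,1)$, because $u_j\perp y_t$ for $j\ge t$. Hence $P_{C_{i_t}}y_t=Uh^{(t)}$.

The algorithm is deterministic, so its output for this family is $x=y_{n+1}$.

**Step 3.** Since $u_n\perp x$, the function $\chi=U^*x$ vanishes on $I_n$. Also,
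$$\rho_i(x)=\operatorname{dist}(x,C_i)\ge\operatorname{dist}(\chi,C_{K_i}).$$
Lemma 4 gives (3.1). $\square$

*Remark 1.* The proof needs only $\dim H\ge2n+2$. It is unchanged if an evaluation also returns $A_iy$, since this vector is determined by $P_{C_i}y$.

We turn to the converse. Let $\alpha_i\ge0$ with $\sum_i\alpha_i\le1$, and choose parameters
$$r_{i,k}\ge\beta_ik^2,\qquad k\ge1 .$$
If $\alpha_i>0$, the $k$th evaluation of $A_i$ is scheduled at time $k/\alpha_i$. Ties are broken by the index $i$. Up to time $n$ there are $\sum_i\lfloor\alpha_in\rfloor\le n$ evaluations.

The algorithm keeps a current point $z$. We write $z(s)$ for its value after all evaluations with time at most $s$. Thus $z(\cdot)$ is a step function, and the integrals below are finite sums.

**Algorithm 1.** Start with $z=x_0$ and $Q_i=H$ for all $i$. At the $k$th evaluation of $A_i$, proceed as follows.

**Step 1.** If $k=1$, put $w_{i,1}=0$. Otherwise put
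$$w_{i,k}=w_{i,k-1}+\alpha_i\int_{(k-1)/\alpha_i}^{k/\alpha_i}z(s)\,ds-q_{i,k-1}.$$

**Step 2.** Compute $y=z+w_{i,k}$ and $q_{i,k}=J^{A_i}_{r_{i,k}}y$.

**Step 3.** Replace $Q_i$ by
$$\{v\in H:\ \langle y-q_{i,k},v-q_{i,k}\rangle\le0,\ \ \langle x_0-z,v-z\rangle\le0\}.$$

**Step 4.** Replace $z$ by the projection of $x_0$ onto $\bigcap_jQ_j$.

The $n$th output is
$$x_n=\frac2n\int_{n/2}^nz(s)\,ds .$$

The two half-spaces in Step 3 are those of Haugazeau [5] and Solodov and Svaiter [17]. The vector $w_{i,k}$ resembles the multiplier in Douglas–Rachford splitting [10]. Square summability of successive projections, which we use below, also underlies the accelerated level methods of Lan [7].

**Theorem 2.** *For every admissible family, Algorithm 1 is well defined, computes $x_n$ with at most $n$ evaluations, and satisfies*
$$\rho_i(x_n)\le R\min\Big\{1,\frac{16}{\alpha_in}\Big\},\quad\forall i,n\ge1,\tag{3.2}$$
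*where $16/0=\infty$. If all $\alpha_i$ are positive, then $\{x_n\}$ converges strongly to $P_Fx_0$.*

*Proof.* **Step 1.** We locate the iterates. Suppose that $z$ is the projection of $x_0$ onto a closed convex set containing $F$, as it is initially. Then every point of $F$ satisfies the second inequality defining the new $Q_i$. By Lemma 1(ii), it also satisfies the first.

By induction, $F\subset Q_j$ at all times, and the algorithm is well defined. Moreover, for every $p\in F$, all values of $z$ lie in the ball
$$B_p=\{v:\langle x_0-v,p-v\rangle\le0\},$$
which has the segment $[x_0,p]$ as a diameter. By convexity $x_n\in B_p$, that is,
$$\|x_n-p\|^2\le\langle x_0-p,x_n-p\rangle,\quad\forall p\in F.\tag{3.3}$$

From now on let $x_0=0$ and $p=P_F0$. Then $\|p\|\le R$ and $\rho_i(x_n)\le\|x_n-p\|\le R$.

If $Q_i$ was formed from the current point $z$, its second inequality gives
$$\|v-z\|^2\le\|v\|^2-\|z\|^2,\quad\forall v\in Q_i.\tag{3.4}$$
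In particular, $\|z\|$ never decreases.

**Step 2.** We show that $\|w_{i,k}\|\le R$. Fix $i$ with $\alpha_i>0$ and omit it from the notation. Let $z_k$ be the current point just before the $k$th evaluation of this operator. Put $y_k=z_k+w_k$, and let $\bar z_k$ be the mean of $z(s)$ over $[k/\alpha,(k+1)/\alpha)$.

Throughout this interval, $z(s)$ belongs to the set $Q_i$ formed at the $k$th evaluation, and $\|z(s)\|\le\|z_{k+1}\|$. By convexity, $\bar z_k$ has both properties.

Put $a_k=y_k-q_k$. Then
$$w_{k+1}-w_k=\bar z_k-q_k,\qquad w_{k+1}-a_k=\bar z_k-z_k .$$
The first inequality defining $Q_i$ gives $\langle a_k,w_{k+1}-w_k\rangle\le0$. Together with (3.4), this yields
$$\begin{aligned}\|w_{k+1}\|^2-\|w_k\|^2&=\|w_{k+1}-a_k\|^2-\|w_k-a_k\|^2+2\langle a_k,w_{k+1}-w_k\rangle\\&\le\|\bar z_k-z_k\|^2\le\|z_{k+1}\|^2-\|z_k\|^2 .\end{aligned}$$
Since $w_1=0$ and $\|z_k\|\le R$, summation proves the claim.

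**Step 3.** We prove (3.2). Put $T=\alpha n$. By Step 1 we may assume that $T\ge16$. The integers $k$ with $[k,k+1]\subset[T/2,T]$ are consecutive, and their number $L$ satisfies
$$L\ge T/2-2\ge3T/8 .$$
Let $\bar z$ and $\bar q$ be the means of $\bar z_k$ and $q_k$ over these $k$. The differences $\bar z_k-q_k=w_{k+1}-w_k$ telescope, so $\|\bar z-\bar q\|\le2R/L$.

The point $x_n$ is a convex combination of $\bar z\in B_p$ and another point of $B_p$, the latter having weight $1-2L/T\le4/T$. Therefore
$$\|x_n-\bar q\|\le\frac{4R}T+\frac{16R}{3T}\le\frac{10R}T.\tag{3.5}$$

Let $r$ be the least parameter used for these $k$, so that $r\ge\beta T^2/4$. Since $\|y_k-p\|\le2R$, Lemma 1(ii) gives $\|Aq_k\|\le2R/r$ and $\|q_k-p\|\le2R$. By Lemma 2,
$$\rho_i(\bar q)\le2R\Big(\frac\beta r+\sqrt{\frac\beta r}\Big)\le\frac{5R}T.\tag{3.6}$$
As $\rho_i$ is $1$-Lipschitz, (3.5) and (3.6) imply (3.2).

**Step 4.** Suppose that all $\alpha_i>0$. By (3.2) and Lemma 1(i), every weak cluster point of the bounded sequence $\{x_n\}$ lies in $F$. Since $p=P_Fx_0$, it follows that
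$$\limsup_{n\to\infty}\langle x_0-p,x_n-p\rangle\le0 .$$
Now (3.3) gives $x_n\to p$. $\square$

The exceptional index in Theorem 1 is necessary, because one operator can be given arbitrary accuracy at no additional cost.

**Corollary 1.** *Let $\eta>0$, and let real numbers $N_i\ge0$, $i\ge2$, satisfy $\sum_{i\ge2}N_i\le n$. Then some $n$-algorithm guarantees*
$$\rho_1(x)\le\eta R,\qquad\rho_i(x)\le\frac{54R}{1+N_i}\quad(i\ge2).$$

*Proof.* If $n<32$, take $x=J_r^{A_1}x_0$ with $r=\beta_1/\eta$. Lemma 1(ii) gives $\rho_1(x)\le\eta R$ and $\rho_i(x)\le R$, which suffices.

If $n\ge32$, run Algorithm 1 with $\alpha_1=1/2$ and $\alpha_i=N_i/(2n)$. Return the point $\bar q$ associated with $A_1$ in Step 3 of the preceding proof. By the first inequality in (3.6), sufficiently large parameters $r_{1,k}$, chosen independently of the family, give $\rho_1(\bar q)\le\eta R$. For $i\ge2$, (3.2) and (3.5) give
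$$\frac{\rho_i(\bar q)}R\le\min\Big\{1,\frac{32}{N_i}\Big\}+\frac{20}n\le\frac{33}{1+N_i}+\frac{21}{1+N_i}.\qquad\square$$

Combining the two bounds, we obtain the characterization announced in the introduction.

**Theorem 3.** *Let $m\ge2$ and $0<\varepsilon_1\le\dots\le\varepsilon_m\le1/21$. Let $N$ be the least $n$ for which an $n$-algorithm guarantees $\rho_i(x)\le\varepsilon_iR$ for all $i\le m$. Then*
$$\frac1{96}\sum_{i=2}^m\frac1{\varepsilon_i}\le N\le54\sum_{i=2}^m\frac1{\varepsilon_i}.$$

*Proof.* Theorem 1 gives $\sum_{i\le m,\,i\ne i_0}1/\varepsilon_i\le96N$, and this sum is smallest when $i_0=1$.

For the upper bound, apply Corollary 1 with $\eta=\varepsilon_1$, with $N_i=54/\varepsilon_i-1$ for $2\le i\le m$ and $N_i=0$ for $i>m$, and with $n=\lceil\sum_iN_i\rceil$. $\square$

**Corollary 2.** *Let $0<c_1\le c_2\le\cdots$.*

(a) *If $\sum_{i\ge1}1/c_i\le1/16$, then Algorithm 1 with $\alpha_i=16/c_i$ guarantees $\rho_i(x_n)\le c_iR/n$ for all $i$ and $n$.*

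(b) *Suppose that a sequence of $n$-algorithms guarantees this estimate, for each $i$, for all sufficiently large $n$. Then $\sum_{i\ge2}1/c_i\le96$.*

*Proof.* Part (a) follows from (3.2). For (b), fix $m$ and apply Theorem 3 with $\varepsilon_i=c_i/n$ and $n$ large. Then let $m\to\infty$. $\square$

The analysis of (1.1) in [15, (3.8)] estimates a weighted sum of squared residuals. We can determine the best possible order of such sums.

**Corollary 3.** *Let $\omega_1\ge\omega_2\ge\dots>0$ be summable. Let $\mathcal E_n$ be the infimum, over all $n$-algorithms, of the supremum of $R^{-2}\sum_i\omega_i\rho_i(x)^2$ over admissible families. Then, with absolute constants,*
$$\mathcal E_n\asymp G_n:=\frac1{n^2}\Big(\sum_{i=2}^{n+1}\omega_i^{1/3}\Big)^3+\sum_{i>n+1}\omega_i .$$

*Proof.* Put
$$W_n=\inf\Big\{\sum_{i\ge2}\frac{\omega_i}{(1+N_i)^2}:\ N_i\ge0,\ \sum_{i\ge2}N_i\le n\Big\}.$$
Corollary 1 gives $\mathcal E_n\le54^2W_n$.

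For the family in Theorem 1 and $i\ne i_0$, put $N_i=R/(96\rho_i(x))$ if $\rho_i(x)\le R/21$, and $N_i=0$ otherwise. Then $\sum_{i\ne i_0}N_i\le n$ and $\rho_i(x)\ge R/(96(1+N_i))$. The $j$th index different from $i_0$ has weight at least $\omega_{j+1}$. Hence $\mathcal E_n\ge96^{-2}W_n$.

It remains to compare $W_n$ with $G_n$. Dividing the budget $n$ among $2\le i\le n+1$ in proportion to $\omega_i^{1/3}$ gives $W_n\le G_n$. Conversely, for any allowed $N_i$, Hölder's inequality gives
$$\Big(\sum_{i=2}^{n+1}\omega_i^{1/3}\Big)^3\le(2n)^2\sum_{i\ge2}\frac{\omega_i}{(1+N_i)^2}.$$
Also, at most $n$ of the $N_i$ exceed $1$, so the last sum is at least $\frac14\sum_{i>n+1}\omega_i$. Thus $W_n\ge G_n/8$. $\square$

By restarting Algorithm 1, we also recover the viscosity limit of [15].

**Corollary 4.** *Let $F\ne\emptyset$, let all $\alpha_i$ be positive, and let $f:H\to H$ be a contraction with constant $\kappa<1$. Given $v_0$, let $v_{j+1}$ be the output $x_{2^j}$ of Algorithm 1 started at $f(v_j)$. Then $\{v_j\}$ converges strongly to the unique point $p=P_Ff(p)$. For $j\ge1$, the point $v_j$ costs fewer than $2^j$ evaluations in total, and*
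$$\rho_i(v_j)\le\frac{32D}{\alpha_i2^j},\qquad D=\max\Big\{\|v_0-p\|,\frac{\|f(p)-p\|}{1-\kappa}\Big\}.$$

*Proof.* The point $p$ exists and is unique because $P_Ff$ is a contraction. By (3.3),
$$\|v_{j+1}-p\|^2\le\langle f(v_j)-p,v_{j+1}-p\rangle.\tag{3.7}$$
Induction gives $\|v_{j+1}-p\|\le\|f(v_j)-p\|\le D$. The residual estimate follows from (3.2).

Weak cluster points of $\{v_j\}$ therefore lie in $F$, and so $\limsup_j\langle f(p)-p,v_j-p\rangle\le0$. For $\ell=\limsup_j\|v_j-p\|$, (3.7) now gives $\ell^2\le\kappa\ell^2$. Hence $\ell=0$. $\square$

*Remark 2.* These results compare with earlier work as follows.

(a) For common zeros in a Hilbert space, Corollary 4 reaches the limit in [15, Corollary 3] with finitely many evaluations per step and with a rate. It does not need $\inf_i\beta_i>0$. By Lemma 1(iii), it also covers arbitrary maximal monotone operators $B_i$, with residuals $\|x-J_1^{B_i}x\|$.

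(b) For equal accuracies, the lower bound has the order $m/\varepsilon$ familiar from [18]. Applying an equal-accuracy bound to subfamilies gives only $\max_{k\ge2}k/\varepsilon_k$. This can be smaller than our sum by a factor of order $\log m$, and it does not give the summability condition in Corollary 2.

(c) An algorithm which evaluates the $m$ operators equally often needs on the order of $m/\varepsilon_2$ evaluations, by Theorem 3 applied to the first two operators with the others equal to zero. Our upper bound can be smaller by a factor of order $m$.

*Remark 3.* Only resolvent evaluations are counted. Step 4 of Algorithm 1 is a quadratic program with at most two constraints for each operator used so far. Randomized algorithms are not covered. For convex feasibility with equal accuracies they can do better; see [3].

## 4 Examples

*Example 1.* By Corollary 2, there is an absolute constant $c$ for which
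$$\rho_i(x_n)\le\frac{c\,i\log^2(i+1)}n\,R$$
can be guaranteed for all $i$ and $n$. No constant works if $\log^2(i+1)$ is replaced by $\log(i+1)$, even when the estimate is required only from some $n=n(i)$ onwards.

For the weights $\omega_i=i^{-s}$, Corollary 3 gives the following orders.

| | $1<s<3$ | $s=3$ | $s>3$ |
|---|---|---|---|
| $\mathcal E_n$ | $n^{1-s}$ | $n^{-2}\log^3(n+1)$ | $n^{-2}$ |

For the limiting weights $2^{-i}$ used in [15], the order is $n^{-2}$.

*Example 2.* The classical example of two lines at a small angle shows that (1.1) does not attain (3.2), whatever its weights and parameters. Fix $n$ and choose $\theta\in(0,\pi/6]$ with $\sin^2\theta=1/(4n)$. In a plane, let $C_i$ be the line through the origin at angle $(-1)^i\theta$. Take
$$A_i=I-P_{C_i},\qquad S_k=I,\qquad e_k=0,\qquad f\equiv x_1=(1,0).$$

The sector $\{(a,b):|b|\le a\tan\theta\}$ is convex and invariant under every resolvent. On this sector, each resolvent multiplies the first coordinate by at least $\cos2\theta$. So the first coordinate of $x_{n+1}$ is at least $(\cos2\theta)^n\ge1/2$. Hence, after $n$ complete steps of (1.1),
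$$\max\{\rho_1(x_{n+1}),\rho_2(x_{n+1})\}\ge\frac{\sin\theta}2=\frac1{4\sqrt n}.$$

*Example 3.* For the operators $\beta_i^{-1}(I-P_{C_i})$, one resolvent determines all the others. So for convex feasibility our results hold also with the bounded parameters of [15]. For general operators, large parameters are needed, as the following variant of the chain construction in [14] shows.

Let $x_0=0$ and $R=\beta_i=1$, and consider an $n$-algorithm with all $r_t\le\bar r$. Denote its output by $x=y_{n+1}$, and put $r_{n+1}=0$. Fix a unit vector $u_0$. When $y_t$ is announced, choose a unit vector $u_t$ orthogonal to $u_0,\dots,u_{t-1},y_1,\dots,y_t$. Set
$$b_t=\sqrt{\frac2{1+r_t}},\qquad\delta=\frac1{\sqrt{2(n+1)(1+\bar r)}}.$$
For $q\in H$, write $q_t=\langle q,u_t\rangle$, $\sigma_0=\delta$ and $\sigma_t=\sigma_{t-1}+b_tq_t$. Define
$$Bq=\sum_{t=1}^{n+1}\frac{b_t}2(\sigma_{t-1}+\sigma_t)u_t+\Big(q_0+\sqrt2\big(\sigma_{n+1}+(-1)^n\delta\big)\Big)u_0 .$$

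The linear part of $B$ is obtained by setting $\delta=0$, and its quadratic form telescopes to $(q_0+\sigma_{n+1}/\sqrt2)^2$. So $B$ is maximal monotone. It vanishes at the point $p\in\operatorname{span}\{u_1,\dots,u_{n+1}\}$ with $\sigma_t=(-1)^t\delta$, and
$$\|p\|^2=2\delta^2\sum_{t=1}^{n+1}(1+r_t)\le1 .$$
Thus $A_1=I-J_1^B$ and $A_i=\langle\cdot,u_0\rangle u_0$, $i\ge2$, form an admissible affine family.

The equation $q+(1+r_t)Bq=y_t$ is triangular in $q_1,\dots,q_{n+1}$. Its $t$th row gives $b_tq_t=-\sigma_{t-1}$. Hence $\sigma_j=0$ for $j\ge t$ and $q_j=0$ for $j>t$. The answer $J_{r_t}^{A_1}y_t=y_t-r_tBq$ therefore involves only $u_0,\dots,u_t$ and $b_1,\dots,b_t$, so the construction is consistent.

For $t=n+1$, the row belonging to $u_0$ gives
$$2\langle A_1x,u_0\rangle=\langle x,u_0\rangle+(-1)^n\sqrt2\,\delta .$$
Consequently,
$$2\rho_1(x)+\rho_2(x)\ge\frac1{\sqrt{(n+1)(1+\bar r)}}.$$

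Residuals of order $1/n$ for two operators thus require parameters of order at least $n$. For affine operators this growth is sufficient: $A\bar q$ is then the mean of the $Aq_k$, so the proof of Theorem 2 works with $r_{i,k}\ge\beta_ik$. We do not know the least sufficient growth for nonlinear operators.
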